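\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{On the One-Shot Non-signalling-Assisted Zero-Error Capacity of Pure-State Channels Induced by Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Duan and Winter showed that one use of a channel $\cN$, assisted by quantum non-signalling correlations, carries $\lfloor\Upsilon(\cN)\rfloor$ messages without error, where $\Upsilon(\cN)$ is given by a semidefinite program. Lai and Duan proved that $\Upsilon(\cN)$ is the Lov\'asz number $\vartheta(G)$ for channels induced by certain circulant graphs $G$, and left general graphs open. We prove that the one-shot capacity is $\log\lfloor\vartheta(G)\rfloor$ for \emph{every} graph $G$ and \emph{every} optimal orthonormal representation of $G$ by unit vectors, and that $\Upsilon(\cN^{\otimes m})=\vartheta(G)^m$ for these channels whenever $m\ge2$. More generally, one use of any pure-state classical-quantum channel attains the integer part of its semidefinite packing number. The unrounded equality $\Upsilon(\cN)=\vartheta(G)$ holds for a suitable optimal representation of every vertex-transitive or distance-regular graph. It does not hold for all optimal representations: we construct one, by complex unit vectors and with a mixed handle, for which $\Upsilon(\cN)<\vartheta(G)$.
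\end{abstract}

\section{Introduction}
Zero-error information theory began with Shannon's observation that communication without error is governed by a graph \cite{Sha}. The \emph{confusability graph} $G$ of a channel joins two inputs when they can lead to the same output. One use of the channel then carries $\alpha(G)$ messages, where $\alpha$ is the independence number, and the growth rate of $\alpha$ under strong powers is the Shannon capacity. Lov\'asz bounded this capacity by a computable number $\vartheta(G)$ \cite{Lov}. His bound is not always attained \cite{Hae}, and it remains valid when the parties share entanglement \cite{Bei,DSW}. One is led to look for a communication task that attains it.

Non-signalling correlations supply such a task. Cubitt \emph{et al.} showed that, with their help, one use of a classical channel carries the integer part of its fractional packing number \cite{CLMW}. Duan and Winter treated quantum non-signalling correlations (QNSCs) and expressed the number of messages as $\lfloor\Upsilon(\cN)\rfloor$, where $\Upsilon$ is a semidefinite program (SDP) \cite{DWin}. For a classical-quantum (CQ) channel they proved
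\[
\sA(\cN)^m/\mathrm{poly}(m)\le\Upsilon(\cN^{\otimes m})\le\sA(\cN)^m,
\]
where $\sA$ is the \emph{semidefinite packing number}. If the output states form an optimal orthonormal representation (OOR) of $G$, then $\sA(\cN)=\vartheta(G)$, so the Lov\'asz number is attained asymptotically. Duan and Wang showed that $\sA(\cN)$ is attained in one shot if a noiseless bit may be borrowed, and that $\Upsilon(\cN\otimes\cN')\ge\sA(\cN)\Upsilon(\cN')$ when $\Upsilon(\cN')\ge2$ \cite{DWan}. More recently, Oufkir, Tomamichel, and Berta proved that the borrowed bit does not affect the error exponent of a pure-state channel \cite{OTB}, and Li and Li gave multiplicative upper bounds on the asymptotic capacity of general channels \cite{LL}. These results do not determine what a single use achieves when nothing is borrowed.

The closest work to ours is that of Lai and Duan \cite{LD}. Their main theorem states that $\Upsilon(\cN)=\vartheta(G)$ for a particular OOR of an edge-transitive circulant graph defined by equal-sized cyclotomic cosets. They found further examples, and remarked that the same equality for general graphs would make $\lfloor\vartheta(G)\rfloor$ achievable in one use.

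In this article we prove that $\lfloor\vartheta(G)\rfloor$ is indeed achievable in one use. If $G$ is any graph and $\cN:\ket k\bra k\mapsto\ket{u_k}\bra{u_k}$ is induced by any OOR of $G$ by unit vectors, then
\[
\lfloor\Upsilon(\cN)\rfloor=\lfloor\vartheta(G)\rfloor
\qquad\text{and}\qquad
\Upsilon(\cN^{\otimes m})=\vartheta(G)^m\quad\text{for all }m\ge2 .
\]
The first identity is a case of $\lfloor\Upsilon\rfloor=\lfloor\sA\rfloor$, which we prove for all pure-state CQ channels. Next we obtain $\Upsilon(\cN)=\vartheta(G)$, without rounding, whenever the adjacency matrix of $G$ and the Gram matrix of the OOR lie in a common homogeneous coherent algebra. This contains the theorem of \cite{LD}, and every circulant, vertex-transitive, strongly regular, or distance-regular graph has such an OOR. Finally, we show that rounding cannot be avoided in the general statement: some graph has an OOR by unit vectors with $\Upsilon(\cN)<\vartheta(G)$. The handle in this example is a mixed state, as the definition in \cite{LD} permits.

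Sections \ref{sec:lov} and \ref{sec:qnsc} recall the Lov\'asz number and the capacity SDP. Pure-state channels and arbitrary graphs are treated in Sec.~\ref{sec:pure}, homogeneous graphs in Sec.~\ref{sec:hom}, and the example in Sec.~\ref{sec:gap}. Open questions are collected in Sec.~\ref{sec:disc}.

\section{The Lov\'asz $\vartheta$ Function}\label{sec:lov}
Graphs are finite and simple. We write $A_G$ for the adjacency matrix of $G$, $J$ and $\one$ for the all-ones matrix and vector, and $\circ$ for the entrywise product. The following definition is the one used in \cite{LD}.

\begin{definition}\label{def:or}
An \emph{orthonormal representation} of $G$ assigns a projector $P_k$ on $\mathbb C^d$ to each vertex $k$, with $P_kP_l=0$ for distinct nonadjacent $k,l$. Its \emph{value} is $\min_\rho\max_k1/\Tr(P_k\rho)$, where $\rho$ ranges over density operators, and a minimizing $\rho$ is a \emph{handle}. The least possible value is $\vartheta(G)$, and a representation of this value is an OOR. If $P_k=\ket{u_k}\bra{u_k}$ for all $k$, we speak of a representation \emph{by unit vectors}.
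\end{definition}

We need three standard facts \cite{Lov,Knu}.
\begin{itemize}
\item[(L1)] Every $G$ has an OOR by real unit vectors and a real unit vector $\ket c$ with $\braket c{u_k}=\vartheta(G)^{-1/2}$ for all $k$.
\item[(L2)] There is a real matrix $B\ge0$ with $\Tr B=1$, $\sum_{k,l}B_{kl}=\vartheta(G)$, and $B_{kl}=0$ on the edges of $G$.
\item[(L3)] $\vartheta$ is additive under disjoint unions and multiplicative under strong products. It equals $\sqrt5$ for the pentagon, and $n/r$ for the complement of the Kneser graph $K(n,r)$, $n\ge2r$.
\end{itemize}
By (L3), $\alpha+\beta\sqrt5$ is the Lov\'asz number of some graph whenever $\alpha,\beta\ge2$ are rational. Note also that $\vartheta(G)=1$ if $G$ is complete, and $\vartheta(G)\ge2$ otherwise.

\section{Zero-Error Communication with Quantum Non-Signalling Correlations}\label{sec:qnsc}
A QNSC is a bipartite quantum channel through which neither party can signal to the other. Let $\cN:\ket k\bra k\mapsto\rho_k$ be a CQ channel with finitely many inputs, and let $P_k$ project onto the support of $\rho_k$. By \cite{DWin}, its one-shot QNSC-assisted zero-error capacity is $\log\lfloor\Upsilon(\cN)\rfloor$, where
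\begin{equation}\label{eq:sdp}
\Upsilon(\cN)=\max\Big\{\sum_ks_k:\ s_k\ge0,\ \ 0\le R_k\le s_k(\I-P_k),\ \ \sum_k(s_kP_k+R_k)=\I\Big\}.
\end{equation}
The semidefinite packing number and its dual form are
\[
\sA(\cN)=\max\Big\{\sum_ks_k:\ s_k\ge0,\ \sum_ks_kP_k\le\I\Big\}
=\min\{\Tr T:\ T\ge0,\ \Tr(P_kT)\ge1\ \forall k\}.
\]
Clearly $1\le\Upsilon\le\sA$. Taking tensor products in the two forms shows that $\sA$ is multiplicative. The dual form is the value of $\{P_k\}$ in Definition \ref{def:or}, so $\sA(\cN)=\vartheta(G)$ for the channel induced by an OOR of $G$.

We call $\cN$ a \emph{pure-state channel} if $P_k=\ket{u_k}\bra{u_k}$ for all $k$. To pass from $\sA$ to $\Upsilon$, one must split $\I-\sum_ks_kP_k$ into positive pieces with $R_k\ket{u_k}=0$. This is a state exclusion problem, for which spectral criteria are known \cite{JRS,Die,YW}. The additional difficulty in (\ref{eq:sdp}) is the bound $R_k\le s_k\I$.

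\section{Pure-State Channels}\label{sec:pure}
We first construct a family of operators that annihilate $\ket{u_k}$ and have a prescribed weighted sum. We then use them to solve (\ref{eq:sdp}) for one and for two channel uses.

\subsection{Operators Annihilating the Output States}
Fix a pure-state channel and weights $s_k\ge0$ such that
\[
S=\sum_ks_kP_k\le\I,\qquad a=\sum_ks_k=\Tr S\ge1 .
\]
We ignore inputs of weight zero and work on the support of $S$, which contains the remaining $\ket{u_k}$. In an eigenbasis $\{\ket i\}$ we have $S=\diag(\sigma_i)$ with $0<\sigma_i\le1$.

\begin{lemma}\label{lem:complete}
Suppose that operators $Z_k$ on the support of $S$ satisfy $0\le Z_k\le\I$, $Z_k\ket{u_k}=0$, and $\sum_ks_kZ_k=\I-S$. Then $\Upsilon(\cN)\ge a$.
\end{lemma}
\begin{proof}
Extend $Z_k$ by $\I/a$ on the kernel of $S$. The extension is a positive contraction annihilating $\ket{u_k}$, so it is at most $\I-P_k$. Hence $R_k=s_kZ_k$ is feasible in (\ref{eq:sdp}).
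\end{proof}

For numbers $b_{ij}=b_{ji}\ge0$, $i\ne j$, and a vector $\ket u=\sum_iu_i\ket i$, define
\[
W_b(u)=\sum_{i<j}b_{ij}\ket{w_{ij}}\bra{w_{ij}},\qquad \ket{w_{ij}}=\bar u_j\ket i-\bar u_i\ket j .
\]
With all $b_{ij}$ equal, this is the antisymmetric Kraus form of the Werner--Holevo map \cite{WH}, up to transposition and scale. We shall adapt the coefficients to the spectrum of $S$. For every vector $\ket y$,
\begin{equation}\label{eq:form}
\bra yW_b(u)\ket y=\sum_{i<j}b_{ij}|u_jy_i-u_iy_j|^2 .
\end{equation}

\begin{lemma}\label{lem:wedge}
We have $W_b(u)\ge0$, $W_b(u)\ket u=0$, and
\[
\sum_ks_kW_b(u_k)=\diag\Big(\sum_{j\ne i}b_{ij}\sigma_j\Big).
\]
If $b_{ij}\le g_ig_j$ for a matrix $g=\diag(g_i)\ge0$, then $W_b(u)\le\bra ug\ket u\,g$.
\end{lemma}
\begin{proof}
The first two claims follow from (\ref{eq:form}). Since $S$ is diagonal, the weighted sum over $k$ of $\ket{w_{ij}}\bra{w_{ij}}$ is $\sigma_j\ket i\bra i+\sigma_i\ket j\bra j$, which gives the third. The last follows from Lagrange's identity
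$\sum_{i<j}g_ig_j|u_jy_i-u_iy_j|^2=\bra ug\ket u\bra yg\ket y-|\bra ug\ket y|^2$.
\end{proof}

Our coefficients come from Horn's theorem \cite{Horn}: a real vector majorized by $\lambda$ is the diagonal of a real symmetric matrix with spectrum $\lambda$. The next lemma is the familiar negative correlation of determinantal measures \cite{Lyo}.

\begin{lemma}\label{lem:horn}
If numbers $p_i\in[0,1]$ have an integer sum, then there are $c_{ij}=c_{ji}\in[0,p_ip_j]$, $i\ne j$, with $\sum_{j\ne i}c_{ij}=p_i(1-p_i)$.
\end{lemma}
\begin{proof}
The vector $p$ is majorized by a $0$--$1$ vector, so it is the diagonal of a real orthogonal projector $Q$. Put $c_{ij}=Q_{ij}^2$. The $2\times2$ principal minors of $Q$ give the upper bound, and $Q^2=Q$ gives the row sums.
\end{proof}

\begin{lemma}\label{lem:V}
Let $F=\diag(f_i)$ with $0\le f_i\le1$. Suppose that $\phi=\Tr(SF)>0$ and $2\sigma_if_i\le\phi$ for all $i$. Then there are operators $V_k$ with
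\[
0\le V_k\le 2F/\phi,\qquad V_k\ket{u_k}=0,\qquad\sum_ks_kV_k=F .
\]
In particular, $\Upsilon(\cN)\ge a$ if $\Tr(S-S^2)\ge2$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:horn} to $p_i=2\sigma_if_i/\phi$, whose sum is $2$. Then $\sum_{j\ne i}(p_ip_j-c_{ij})=p_i$. Thus
\[
b_{ij}=\frac\phi2\cdot\frac{p_ip_j-c_{ij}}{\sigma_i\sigma_j}
\]
satisfies $0\le b_{ij}\le2f_if_j/\phi$ and $\sum_{j\ne i}b_{ij}\sigma_j=f_i$. Take $V_k=W_b(u_k)$ and $g=\sqrt{2/\phi}\,F$ in Lemma \ref{lem:wedge}. For the last claim, take $F=\I-S$ and use Lemma \ref{lem:complete}.
\end{proof}

\subsection{One and Two Channel Uses}

\begin{theorem}\label{thm:one}
Every pure-state channel satisfies $\lfloor\Upsilon(\cN)\rfloor=\lfloor\sA(\cN)\rfloor$.
\end{theorem}
\begin{proof}
Scale down optimal weights for $\sA(\cN)$ so that $a=\lfloor\sA(\cN)\rfloor$. The $\sigma_i$ then have an integer sum. Apply Lemma \ref{lem:horn} to them and put $b_{ij}=c_{ij}/(\sigma_i\sigma_j)$. We get $0\le b_{ij}\le1$ and $\sum_{j\ne i}b_{ij}\sigma_j=1-\sigma_i$. By Lemma \ref{lem:wedge} with $g=\I$, the operators $Z_k=W_b(u_k)$ meet the conditions of Lemma \ref{lem:complete}. Hence $a\le\Upsilon(\cN)\le\sA(\cN)$.
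\end{proof}

For a product channel the fractional part is recovered as well. The first two terms of (\ref{eq:Zkl}) below are modelled on the activation argument of \cite{DWan}.

\begin{theorem}\label{thm:two}
If $\cN$ and $\cN'$ are pure-state channels with $\sA(\cN),\sA(\cN')\ge2$, then
\[
\Upsilon(\cN\otimes\cN')=\sA(\cN)\sA(\cN').
\]
\end{theorem}
\begin{proof}
Only the lower bound needs proof. Take optimal weights for both packing numbers, mark the data of $\cN'$ by primes, and give $\cN\otimes\cN'$ the weights $s_ks'_l$. By optimality $S$ and $S'$ have an eigenvalue $1$, say $\sigma_0=\sigma'_0=1$. Put $D=\I-S$ and $v=\Tr(S-S^2)$. Since
\[
\Tr\big(S\otimes S'-(S\otimes S')^2\big)=aa'-(a-v)(a'-v')\ge2\max(v,v'),
\]
Lemma \ref{lem:V} settles the case $\max(v,v')\ge1$. Assume now that $v,v'<1$, and let
\[
F=\tfrac12(\I+S)-\tfrac v2\ket0\bra0,\qquad \phi=\Tr(SF)=a-v=\Tr S^2\ge1 .
\]
We have $2f_0=2-v\le\phi$, and $2\sigma_if_i=\sigma_i+\sigma_i^2\le1+\sigma_i^2\le\phi$ for $i\ne0$. So Lemma \ref{lem:V} provides $V_k$ for $F$, and likewise $V'_l$ for $F'$.

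In the product eigenbasis, put $b_{(i,0),(0,j)}=\frac12(1-\sigma_i)(1-\sigma'_j)$ for $i,j\ne0$, and let $b$ vanish on all other unordered pairs. Define
\begin{equation}\label{eq:Zkl}
Z_{kl}=\frac1{a'}V_k\otimes D'+\frac1aD\otimes V'_l+W_b(u_k\otimes u'_l).
\end{equation}
This operator is positive and annihilates $\ket{u_k}\ket{u'_l}$. By Lemma \ref{lem:wedge},
\begin{align*}
\sum_{k,l}s_ks'_lZ_{kl}&=F\otimes D'+D\otimes F'+\tfrac v2\ket0\bra0\otimes D'+\tfrac{v'}2D\otimes\ket0\bra0\\
&=\tfrac12(\I+S)\otimes D'+\tfrac12D\otimes(\I+S')=\I-S\otimes S'.
\end{align*}

It remains to check $Z_{kl}\le\I$. Let $\Pi$ project onto the basis vectors $\ket i\ket j$ with exactly one index equal to $0$. Lemma \ref{lem:wedge} with $g=\Pi/\sqrt2$ gives
\[
Z_{kl}\le\frac2{\phi a'}F\otimes D'+\frac2{\phi'a}D\otimes F'+\frac12\Pi .
\]
The right side is diagonal, and its $(0,0)$ entry is zero. For $j\ne0$ its $(0,j)$ entry is at most $2f_0/(\phi a')+\frac12\le1$, and the same argument applies to $(i,0)$. For $i,j\ne0$ the entry is at most $f_i(1-\sigma'_j)+(1-\sigma_i)f'_j=1-\sigma_i\sigma'_j$. Lemma \ref{lem:complete} completes the proof.
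\end{proof}

\begin{corollary}\label{cor:main}
Let $G$ be any graph, and let $\cN$ be induced by any OOR of $G$ by unit vectors. Then the one-shot QNSC-assisted zero-error capacity of $\cN$ is $\log\lfloor\vartheta(G)\rfloor$, and $\Upsilon(\cN^{\otimes m})=\vartheta(G)^m$ for all $m\ge2$. No representation of $G$ by unit vectors induces a channel of smaller one-shot capacity.
\end{corollary}
\begin{proof}
We have $\sA(\cN)=\vartheta(G)$, and $\sA\ge\vartheta(G)$ for every representation. The one-shot claims thus follow from Theorem \ref{thm:one}. If $G$ is complete, then $1\le\Upsilon(\cN^{\otimes m})\le\sA(\cN)^m=1$. Otherwise apply Theorem \ref{thm:two} to $\cN$ and $\cN^{\otimes(m-1)}$.
\end{proof}

\section{Homogeneous Graphs}\label{sec:hom}
In this section we remove the rounding for a single use, under a regularity assumption.

A \emph{homogeneous coherent algebra} is an algebra $\mathfrak A$ of complex $n\times n$ matrices that is closed under adjoints and spanned by $0$--$1$ matrices $B_0=\I,B_1,\dots,B_r$ with sum $J$. Each $M\in\mathfrak A$ has constant diagonal. It also has constant row sums, because $MJ\in\mathfrak A$. We call $G$ \emph{homogeneous} if $A_G$ lies in such an algebra. Vertex-transitive graphs are homogeneous: take the matrices that commute with all automorphisms. So are strongly regular and distance-regular graphs, through their Bose--Mesner algebras.

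We use the usual symmetry reduction (cf.\ \cite{Sch}). The orthogonal projection onto $\mathfrak A$ averages the entries of a matrix over the support of each $B_i$. It preserves positivity, since it is also the average of the conjugations by unitaries commuting with $\mathfrak A$. If $A_G\in\mathfrak A$, it therefore preserves the conditions in (L2).

It also produces an OOR with Gram matrix in $\mathfrak A$. Indeed, the Gram matrix $\Gamma$ from (L1) has unit diagonal, vanishes on nonedges, and satisfies $\Gamma\ge J/\vartheta(G)$. Its projection $\Gamma'$ has the same properties. If $\Gamma'-J/\vartheta(G)$ is the Gram matrix of vectors $x_k$, then the vectors $\vartheta(G)^{-1/2}\oplus x_k$ form the required OOR.

\begin{theorem}\label{thm:hom}
Let $\cN$ be induced by an OOR $\{\ket{u_k}\}$ of $G$. If $A_G$ and the Gram matrix $\Gamma$ of this OOR lie in a common homogeneous coherent algebra, then $\Upsilon(\cN)=\vartheta(G)$. Every homogeneous graph has such an OOR.
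\end{theorem}
\begin{proof}
Existence was shown above. Write $\vartheta=\vartheta(G)$; we may assume $\vartheta\ge2$. Give every input the weight $s=\vartheta/n$, and work on the support of $S=s\sum_kP_k$.

Take $B$ as in (L2) inside the algebra. Then $\vartheta B$ has diagonal entries $s$ and row sums $ns^2$. Hence $C=\vartheta B-s^2J$ satisfies $C\ge0$ and $C\one=0$, and we can write $C=\sum_yyy^T$ for finitely many real vectors $y\perp\one$. Put $L_y=\sum_ky_kP_k$. For $k\ne l$, either $B_{kl}=0$ or $P_kP_l=0$. Therefore
\begin{equation}\label{eq:sos}
\sum_yL_y^2=\sum_{k,l}C_{kl}P_kP_l=S-S^2,
\end{equation}
and in particular $S\le\I$.

Let $S$ have distinct eigenvalues $\sigma_\alpha$, with eigenprojectors $\Pi_\alpha$ of rank $d_\alpha$. For each $r$, the number $\bra{u_k}S^r\ket{u_k}=s^r[\Gamma^{r+1}]_{kk}$ is independent of $k$. As $\Pi_\alpha$ is a polynomial in $S$, the same is true of $\bra{u_k}\Pi_\alpha\ket{u_k}$. Summing over $k$ gives
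\begin{equation}\label{eq:flat}
\bra{u_k}\Pi_\alpha\ket{u_k}=d_\alpha\sigma_\alpha/\vartheta .
\end{equation}
Put $N_{\alpha\beta}=\sum_y\|\Pi_\alpha L_y\Pi_\beta\|_2^2$, in the Hilbert--Schmidt norm. These numbers are symmetric in $\alpha,\beta$, and (\ref{eq:sos}) gives $\sum_\beta N_{\alpha\beta}=d_\alpha\sigma_\alpha(1-\sigma_\alpha)$. If $d_\alpha=1$, then $N_{\alpha\alpha}=0$, by (\ref{eq:flat}) and $y\perp\one$.

For distinct basis vectors $i,j$ in the eigenspaces $\alpha,\beta$, set
\[
b_{ij}=b_{\alpha\beta}=\frac{N_{\alpha\beta}}{\sigma_\alpha\sigma_\beta\,d_\alpha(d_\beta-\delta_{\alpha\beta})},
\]
with $b_{\alpha\alpha}=0$ if $d_\alpha=1$. Then $\sum_{j\ne i}b_{ij}\sigma_j=1-\sigma_\alpha$, so $Z_k=W_b(u_k)$ satisfies $\sum_ks_kZ_k=\I-S$.

To bound $\bra xZ_k\ket x$, use (\ref{eq:form}). Apply Lagrange's identity inside each eigenspace, and $|u_jx_i-u_ix_j|^2\le2|u_jx_i|^2+2|u_ix_j|^2$ between different eigenspaces. With (\ref{eq:flat}), and $d_\alpha\le2(d_\alpha-1)$ for $d_\alpha\ge2$, this yields
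\[
Z_k\le\frac1\vartheta\sum_\alpha\Big(b_{\alpha\alpha}d_\alpha\sigma_\alpha+2\sum_{\beta\ne\alpha}b_{\alpha\beta}d_\beta\sigma_\beta\Big)\Pi_\alpha\le\frac2\vartheta(\I-S)\le\I .
\]
By Lemma \ref{lem:complete}, $\vartheta\le\Upsilon(\cN)\le\sA(\cN)=\vartheta$.
\end{proof}

\begin{example}
The circulant matrices form a homogeneous coherent algebra. The OOR in the main theorem of \cite{LD} has the circulant Gram matrix $\I-A_G/\lambda_{\min}(A_G)$, so the equality proved there is a case of Theorem \ref{thm:hom}. For other circulant graphs one takes any OOR with a circulant Gram matrix. Neither cyclotomic cosets nor edge-transitivity are needed.
\end{example}

\section{An Optimal Representation with $\Upsilon(\cN)<\vartheta(G)$}\label{sec:gap}
We now show that the condition $m\ge2$ in Corollary \ref{cor:main} cannot be dropped.

\begin{theorem}\label{thm:gap}
There is a pure-state channel $\cN$ with confusability graph $G$ such that $\Upsilon(\cN)<\sA(\cN)=\vartheta(G)$. In particular, its output states form an OOR of $G$ in the sense of Definition \ref{def:or}.
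\end{theorem}

The obstruction will be a $2\times2$ matrix that is not a nonnegative combination of three given projectors. We embed it in a large representation, where it appears, up to a small error, as a block of $\I-S$ for all optimal weights. Random variables serve only as a convenient way to specify positive semidefinite matrices. The parameters are fixed in the order $\varepsilon,\kappa,h_j,\lambda,N$.

\subsection{A Planar Configuration}
Let $t_1,t_2,t_3\in\mathbb R^2$ be unit vectors with pairwise inner products $-\frac12$. The projectors
\[
Q_i=\I-t_it_i^T=\sum_l(\tfrac23-\delta_{il})t_lt_l^T
\]
are linearly independent. Put
\[
d=(51,12,12)^T,\qquad q=(-1,38,38)^T,\qquad
\Xi=\begin{pmatrix}36&4&4\\4&23&-22\\4&-22&23\end{pmatrix}.
\]
Then $d_l=\sum_iq_i(\frac23-\delta_{il})$, and $\Xi>0$ since its leading minors are $36,812,180$. For small $\varepsilon>0$, let $\mu$ be a Gaussian vector with mean $\varepsilon d$ and covariance $\varepsilon\Xi-\varepsilon^2dd^T>0$. Put $M=\sum_l\mu_lt_lt_l^T$ and $\Lambda_i=\frac23-\mu_i$. Then
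\[
\sum_i\Lambda_it_it_i^T=\I-M,\qquad \E M=\varepsilon\sum_iq_iQ_i .
\]
As $q_1<0$, the matrix $\E M$ has a positive distance $\delta$, in operator norm, from the closed cone generated by the $Q_i$.

The matrix $(\frac23d_l-\Xi_{il})_{i,l}$ has rows $(-2,4,4)$, $(30,-15,30)$, $(30,30,-15)$. Hence $\E[\Lambda_iM]$ is a multiple of $Q_i$. Let $\Sigma_i$ be the unique affine function of $\mu$ with $\E\Sigma_i=\frac13$ and $\E[\Sigma_i\mu_l]=\varepsilon q_i(\frac23-\delta_{il})$ for all $l$. Then $\E[\Sigma_iM]=\varepsilon q_iQ_i$, and uniqueness gives $\sum_i\Sigma_i=1$. Moreover $\Var\Sigma_i=O(\varepsilon)$, because the covariance of $\Sigma_i$ with $\mu$ is $O(\varepsilon)$ and the inverse covariance matrix of $\mu$ is $O(1/\varepsilon)$.

Let $j$ range over the six pairs $(i,r)$ with $r\in\{1,2\}$, and write $r_j=r$. For parameters $\lambda,\theta$ near $1$, define
\[
x_{(i,r)}=\sqrt\lambda\,r\,t_i,\qquad
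\chi_{(i,1)}=\tfrac13(4\theta\Sigma_i-\Lambda_i/\lambda),\qquad
\chi_{(i,2)}=\tfrac13(\Lambda_i/\lambda-\theta\Sigma_i).
\]
The identities above give
\begin{equation}\label{eq:core}
\sum_j\chi_j=\theta,\qquad\sum_j\chi_jx_jx_j^T=\I-M,\qquad\E[\chi_jM]\,x_j=0 .
\end{equation}
At $\lambda=\theta=1$, each $\chi_j$ has mean $\frac29+O(\varepsilon)$ or $\frac19+O(\varepsilon)$, and variance $O(\varepsilon)$. Fix $\varepsilon$ so that, at this point,
\begin{equation}\label{eq:c1}
\E\chi_j>\tfrac1{10},\qquad\sum_j\Var\chi_j/\E\chi_j<\tfrac1{50}.
\end{equation}

\subsection{A Configuration in Eight Dimensions}
Fix a rational $0<\kappa<10^{-4}$ with $240\sqrt\kappa<\delta$. For rationals $h_j,h'_j$ with $h_j'^2=h_j^2+\kappa$, put
\[
Y_j=1-\lambda(h_j^2\theta+\kappa\chi_j).
\]
The possible $h_j$ are dense in $\mathbb R$, as one may take $h_j=t-\kappa/(4t)$ and $h'_j=t+\kappa/(4t)$ with $t$ rational. Choose them so that, at $\lambda=\theta=1$,
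\begin{equation}\label{eq:c2}
\kappa^{3/2}<\E Y_j<2\kappa^{3/2},\qquad102\,\E Y_j^2<\E Y_j .
\end{equation}
The second condition follows from the first, since $\E Y_j^2\le4\kappa^3+\kappa^2/50$. Note that $h_j^2<1$.

Conditions (\ref{eq:c1}), (\ref{eq:c2}), and $\lambda(10+\kappa)<11$ hold in an open neighborhood $U$ of $(\lambda,\theta)=(1,1)$. Write $\gamma\mapsto\tilde\gamma$ for the automorphism $\sqrt5\mapsto-\sqrt5$ of $\mathbb Q(\sqrt5)$. Let $N_0$ be ten times the square of a common denominator of all $h_j,h'_j$. Fix
\[
\lambda\in N_0\mathbb Z[\sqrt5]\quad\text{with}\quad(\lambda,1)\in U,\quad\lambda>0,\quad\tilde\lambda<-4000 .
\]
A suitable integer multiple of a high odd power of $\sqrt5-2$ has these properties. For a large integer $N$, put
\[
H=\sqrt\lambda\,(2+\sqrt5)^N,\qquad\ell=5\lceil20H^2\rceil .
\]
From now on, asymptotic notation refers to $N\to\infty$. By (\ref{eq:core}), $\sum_jY_j=6-\lambda\theta(\kappa+\sum_jh_j^2)$ is not random. We define $\theta$ as the unique solution of the linear equation
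\begin{equation}\label{eq:theta}
\theta+H^{-2}\Big(6-\lambda\theta\big(\kappa+\sum_jh_j^2\big)\Big)=1 .
\end{equation}
Then $\theta\to1$, so (\ref{eq:c1}) and (\ref{eq:c2}) hold for large $N$.

We introduce $390$ \emph{types} $\tau$, each with a vector $z_\tau\in\mathbb R^2\oplus\mathbb R^6$ and a random variable $\xi_\tau$. Here $e_j$ is the standard basis of $\mathbb R^6$.
\begin{itemize}
\item A \emph{common} type $\tau=(j,\epsilon)$, where $\epsilon\in\{\pm1\}^6$, has $z_\tau=x_j\oplus\sqrt\lambda\,\big(\epsilon_jh'_je_j+\sum_{l\ne j}\epsilon_lh_le_l\big)$ and $\xi_\tau=\chi_j/64$.
\item A \emph{rare} type $\tau=j^*$ has $z_\tau=0\oplus He_j$ and $\xi_\tau=Y_j/H^2$.
\end{itemize}
Summing over signs cancels the cross terms, so (\ref{eq:core}) and (\ref{eq:theta}) give
\begin{equation}\label{eq:types}
\sum_\tau\xi_\tau=1,\qquad\sum_\tau\xi_\tau z_\tau z_\tau^T=(\I_2-M)\oplus\I_6 .
\end{equation}
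Define
\[
\pi_\tau=\E\xi_\tau>0,\quad K_{\tau\tau'}=\E[\xi_\tau\xi_{\tau'}],\quad\Gamma_{\tau\tau'}=z_\tau^Tz_{\tau'},\quad\ell_\tau=\ell+|z_\tau|^2,
\]
and let $D_\pi=\diag(\pi_\tau)$, $\Delta=\diag(\pi_\tau/\ell_\tau)$, and $\|f\|^2=f^TD_\pi f$. For a rare type, (\ref{eq:c2}) and $\ell_\tau\le102H^2$ give
\begin{equation}\label{eq:rare}
\kappa^3H^{-4}\le K_{\tau\tau}\le\Delta_{\tau\tau}=O(\ell^{-2}).
\end{equation}

\begin{lemma}\label{lem:K}
For large $N$ the following hold.
\begin{itemize}
\item[(a)] $(D_\pi-K)\one=0$, and $f^T(D_\pi-K)f\ge\frac12\|f\|^2$ if $\pi^Tf=0$. In particular $K\le D_\pi$.
\item[(b)] $K\circ\Gamma\le D_\pi$, and $(K\circ\Gamma\circ\Gamma)\one=(\pi_\tau|z_\tau|^2)_\tau$.
\end{itemize}
\end{lemma}
\begin{proof}
Common types have $|z_\tau|^2\le11$. By (\ref{eq:c1}) and (\ref{eq:rare}),
\[
\sum_\tau(1+|z_\tau|^2)\frac{\Var\xi_\tau}{\pi_\tau}\le\frac{12}{50}+\frac{6(1+H^2)}{\ell+H^2}<\frac12 .
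\]
By the Cauchy--Schwarz inequality, both $\sum_\tau f_\tau(\xi_\tau-\pi_\tau)$ and $\sum_\tau f_\tau(\xi_\tau-\pi_\tau)z_\tau$ thus have mean square norm at most $\frac12\|f\|^2$. The first bound and $\sum_\tau\xi_\tau=1$ prove (a).

By (\ref{eq:types}) and the last identity in (\ref{eq:core}), we have $\sum_{\tau'}K_{\tau\tau'}\Gamma_{\tau\tau'}z_{\tau'}=\pi_\tau z_\tau$. The inner product with $z_\tau$ gives the identity in (b). The same equation says that $D_\pi-K\circ\Gamma$ annihilates the eight coordinate functions of $z$. So it suffices to test positivity on those $f$ with $\sum_\tau\pi_\tau f_\tau z_\tau=0$. For these, the second bound gives $f^T(K\circ\Gamma)f=\E|\sum_\tau f_\tau\xi_\tau z_\tau|^2\le\frac12\|f\|^2$.
\end{proof}

\subsection{Creating Orthogonal Pairs}
Let $\zeta=e^{2\pi\mathrm i/5}$. For $k=(\tau,g)$ with $g\in\mathbb Z_5^\ell$, put
\[
\ket{v_k}=z_\tau\oplus(\zeta^{g_1},\dots,\zeta^{g_\ell}),\qquad\text{so that}\quad\braket{v_k}{v_k}=\ell_\tau .
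\]

\begin{lemma}\label{lem:X}
For large $N$ there is a real matrix $X\ge0$ such that $X_{kk'}=0$ whenever $k\ne k'$ and $\braket{v_k}{v_{k'}}\ne0$, and such that row $k=(\tau,g)$ has sum $5^{-\ell}\pi_\tau$ and diagonal entry $5^{-\ell}\pi_\tau/\ell_\tau$.
\end{lemma}
\begin{proof}
The entries of $\Gamma$ lie in $5\mathbb Z[\sqrt5]$ and have modulus at most $H^2\le\ell/100$. The matrix $\tilde\Gamma/\tilde\lambda$ is the Gram matrix of the vectors $z_\tau/\sqrt\lambda$ with $2+\sqrt5$ replaced by $2-\sqrt5$. Hence $-\tilde\Gamma\ge0$ and $\tilde\Gamma=O(1)$.

For $\gamma=\Gamma_{\tau\tau'}$ and $b\in\mathbb Z_5$, put
\[
n_b=\tfrac15\big(\ell-\gamma(\zeta^b+\zeta^{-b})-\tilde\gamma(\zeta^{2b}+\zeta^{-2b})\big).
\]
This is $\ell/5$ minus the trace of an algebraic integer of $\mathbb Q(\sqrt5)$, so it is an integer, and it is positive. The sums $p_\alpha=\sum_bn_b\zeta^{\alpha b}$ are
\[
p_0=\ell,\qquad p_{\pm1}=-\gamma,\qquad p_{\pm2}=-\tilde\gamma .
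\]
Let $\omega_{\tau\tau'}$ be the uniform distribution on the words in $\mathbb Z_5^\ell$ in which each symbol $b$ occurs $n_b$ times. It is invariant under $g\mapsto-g$ and vanishes at $0$. If $g'-g$ lies in its support, then $\braket{v_{\tau,g}}{v_{\tau',g'}}=\gamma+p_1=0$. Thus the symmetric matrix
\[
X_{(\tau,g),(\tau',g')}=5^{-\ell}\big(\Delta_{\tau\tau'}\delta_{gg'}+(K-\Delta)_{\tau\tau'}\,\omega_{\tau\tau'}(g'-g)\big)
\]
has the required zeros, row sums, and diagonal. By the Fourier transform on $\mathbb Z_5^\ell$, it remains to show that
\[
F_\nu=\Delta+(K-\Delta)\circ\hat\omega(\nu)\ge0\quad\text{for all }\nu\in\mathbb Z_5^\ell,\qquad
\hat\omega_{\tau\tau'}(\nu)=\sum_g\omega_{\tau\tau'}(g)\zeta^{\nu\cdot g}\in[-1,1].
\]
Since $n_b=n_{-b}$, every word in the support has symbol sum $0$. Adding a constant word to $\nu$ therefore changes nothing, and we may assume that $0$ is a most frequent symbol of $\nu$. If $\nu$ has exactly one nonzero entry $\alpha$, then $\hat\omega=p_\alpha/\ell$. If it has exactly two, $\alpha$ and $\beta$, then $\hat\omega=(p_\alpha p_\beta-p_{\alpha+\beta})/(\ell(\ell-1))$.

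\emph{Case 1: at most one nonzero entry.} We have $F_0=K\ge0$. For $\alpha=\pm1$, Lemma \ref{lem:K} gives $\ell F_\nu=D_\pi-K\circ\Gamma\ge0$. For $\alpha=\pm2$, the Schur product theorem gives $\ell F_\nu=\Delta\diag(\ell+\tilde\Gamma_{\tau\tau})+K\circ(-\tilde\Gamma)\ge0$.

\emph{Case 2: two nonzero entries, $1$ and $-1$.} Here
\[
\ell(\ell-1)F_\nu=\ell(D_\pi-K)-\diag(\pi_\tau|z_\tau|^2)+K\circ\Gamma\circ\Gamma .
\]
By Lemma \ref{lem:K}, this matrix annihilates $\one$, and its quadratic form is at least $(\ell/2-H^2)\|f\|^2\ge0$ when $\pi^Tf=0$.

\emph{Case 3: two nonzero entries, $2$ and $-2$.} Put $B=K\circ\tilde\Gamma\circ\tilde\Gamma\ge0$. Using $\ell^2/\ell_\tau\ge\ell-|z_\tau|^2$ and $\tilde\Gamma_{\tau\tau}^2\le\ell$, we get
\[
\ell(\ell-1)F_\nu=\Delta\diag(\ell^2-\tilde\Gamma_{\tau\tau}^2)-\ell K+B
\ge\ell(D_\pi-K)-\diag\big(\pi_\tau(1+|z_\tau|^2)\big)+B .
\]
We evaluate the right side at $t\one+f$ with $\pi^Tf=0$. The first term contributes at least $\frac\ell2\|f\|^2$. Since $\sum_\tau\pi_\tau|z_\tau|^2\le8$ by (\ref{eq:types}), the second subtracts at most $18t^2+2(1+H^2)\|f\|^2$. The third contributes at least $\frac12t^2\,\one^TB\one-f^TBf$. Now $K\le D_\pi$ gives $f^TBf=O(1)\|f\|^2$. Also $K\ge\pi\pi^T$ gives
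\[
\one^TB\one\ge\sum_{\tau,\tau'}\pi_\tau\pi_{\tau'}\tilde\Gamma_{\tau\tau'}^2\ge(\tilde\lambda/640)^2>36,
\]
where we kept the diagonal term of one common type. The total is at least $(\ell/2-2H^2-O(1))\|f\|^2\ge0$.

\emph{Case 4: all other $\nu$.} We claim that, uniformly in $\nu$, we have $\hat\omega_{\tau\tau'}(\nu)=O(\ell^{-3/2})$ if both types are common, and $\hat\omega_{\tau\tau'}(\nu)=O(\ell^{-1})$ whenever $\tau\ne\tau'$. In these two situations $\gamma=O(1)$ and $\gamma=O(\sqrt\ell)$, respectively. For two nonzero entries with $\alpha+\beta\ne0$, the claim follows from the formula above.

Suppose that $\nu$ has at least three nonzero entries. For $\psi\in[-\pi,\pi]^4$ and $\psi_0=0$, put $\varphi_\alpha=\frac15\sum_b\zeta^{\alpha b}e^{\mathrm i\psi_b}$. Extracting a coefficient gives
\[
5^{-\ell}\binom{\ell}{n_0,\dots,n_4}\hat\omega_{\tau\tau'}(\nu)=\int e^{-\mathrm i\sum_bn_b\psi_b}\prod_{i=1}^\ell\varphi_{\nu_i}\,\frac{d\psi}{(2\pi)^4}.
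\]
As $n_b=\ell/5+O(\sqrt\ell)$, Stirling's formula shows that the prefactor on the left is of exact order $\ell^{-2}$. Since $\sum_\alpha|\varphi_\alpha|^2=1$, the integrand has modulus at most $|\varphi_0|^{\ell/5}(1-|\varphi_0|^2)^{3/2}$. The quantity $1-|\varphi_0|^2=\frac1{25}\sum_{b<b'}|e^{\mathrm i\psi_b}-e^{\mathrm i\psi_{b'}}|^2$ lies between two positive multiples of $|\psi|^2$. For some $c>0$, the integral is therefore $O\big(\int_{\mathbb R^4}e^{-c\ell|\psi|^2}|\psi|^3d\psi\big)=O(\ell^{-7/2})$. So $\hat\omega_{\tau\tau'}(\nu)=O(\ell^{-3/2})$, which proves the claim.

It follows that the diagonal entries of $F_\nu$ at common types are of exact order $\ell^{-1}$. At rare types, by (\ref{eq:rare}), they are at least $K_{\tau\tau}$, which is of exact order $\ell^{-2}$. Since $K_{\tau\tau'}^2\le K_{\tau\tau}K_{\tau'\tau'}$, an off-diagonal entry is $O(\ell^{-3/2})$, $O(\ell^{-2})$, or $O(\ell^{-3})$, according as zero, one, or two of its types are rare. After rescaling to unit diagonal, $F_\nu$ is thus a $390\times390$ matrix of the form $\I+o(1)$, which is positive.
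\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}}
\emph{The channel.} For large $N$, the diagonal operator
\[
T=0_2\oplus\diag(1+r_j^2/\kappa)\oplus\Big(1-\frac\lambda{\kappa\ell}\sum_lr_l^2h_l^2\Big)\I_\ell
\]
is strictly positive on the last $6+\ell$ coordinates. For $k=(\tau,g)$, put $w_\tau=\bra{v_k}T\ket{v_k}/\ell_\tau$. Substitution gives $w_\tau=1$ for common types, and
\[
w_{j^*}=1+\frac{r_j^2H^2-\lambda\sum_lr_l^2h_l^2}{\kappa(\ell+H^2)}\in\mathbb Q(\sqrt5).
\]
As $N\to\infty$, we have $w_{j^*}\to1+r_j^2/(101\kappa)>90$ and $\tilde w_{j^*}\to1$. Hence $w_{j^*}=\alpha+\beta\sqrt5$ with rational $\alpha,\beta\ge2$ once $N$ is large. Fix $N$ large enough for this and for all earlier statements. By (L3), each rare type has a graph $G_\tau$ with $\vartheta(G_\tau)=w_\tau$. For a common type, let $G_\tau$ be a single vertex.

For each $k=(\tau,g)$, take a copy of the OOR of $G_\tau$ from (L1). Identify its vector $\ket c$ with $\ket{v_k}/\sqrt{\ell_\tau}$, and place the orthogonal complement of $\ket c$ in new dimensions used only for this $k$. We call these vectors \emph{block} $k$. Let $\cN$ be the pure-state channel whose outputs are the vectors of all blocks, and let $G$ be its confusability graph. Extend $T$ by zero. Every output $\ket u$ satisfies $\bra uT\ket u=1$. By the dual form of $\sA$ and the expectation of (\ref{eq:types}),
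\[
\vartheta(G)\le\sA(\cN)\le a:=\Tr T=\sum_\tau\pi_\tau\ell_\tau w_\tau .
\]

\emph{Optimality.} Take a real OOR of $G$ and a vector $c$ as in (L1). Let $c_k$ be the projection of $c$ onto the span of the vectors that this OOR assigns to block $k=(\tau,g)$. These vectors represent $G_\tau$, and the unit vector $c_k/|c_k|$ shows that their value is at most $\vartheta(G)|c_k|^2$. Hence $|c_k|^2\ge w_\tau/\vartheta(G)$. If $\braket{v_k}{v_{k'}}=0$, then no edge joins the two blocks, so $c_k\perp c_{k'}$. Lemma \ref{lem:X} now gives
\[
0\le\sum_{k,k'}X_{kk'}\langle c-\ell_\tau c_k,\ c-\ell_{\tau'}c_{k'}\rangle
=1-\sum_k5^{-\ell}\pi_\tau\ell_\tau|c_k|^2\le1-\frac a{\vartheta(G)} .
\]
Therefore $\vartheta(G)=\sA(\cN)=a$, and $T/a$ is a handle.

\emph{The gap.} The maximum in (\ref{eq:sdp}) is attained, so suppose that $(s_u,R_u)$ is feasible with $\sum_us_u=a$. Multiplying the equality constraint by $T$ and taking traces gives $\sum_u\Tr(TR_u)=0$. Thus each $R_u$ annihilates the support of $T$.

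Let $m_\tau$ be the sum of $s_u$ over all blocks of type $\tau$, divided by $w_\tau\ell_\tau$. Put $\chi'_j=\sum_\epsilon m_{(j,\epsilon)}$, $\theta'=\sum_j\chi'_j$, and $y_j=H^2m_{j^*}\ge0$. On the support of $T$, the diagonal entries of the equality constraint read
\[
\theta'+H^{-2}\sum_jy_j=1,\qquad y_j=1-\lambda(h_j^2\theta'+\kappa\chi'_j).
\]
So $\theta'$ solves (\ref{eq:theta}), and $\theta'=\theta$. By (\ref{eq:c2}),
\[
\sum_jy_j=\sum_j\E Y_j<12\kappa^{3/2},\qquad\lambda|\chi'_j-\E\chi_j|=\frac{|y_j-\E Y_j|}\kappa\le12\sqrt\kappa .
\]
The compression of $\sum_uR_u$ to the first two coordinates is $\I-\sum_j\chi'_jx_jx_j^T$. By (\ref{eq:core}) and $\sum_jr_j^2=15$, it lies within $180\sqrt\kappa$ of $\E M$. The rare blocks contribute an operator of norm at most their total weight, which is
\[
\sum_jw_{j^*}\ell_{j^*}y_j/H^2\le(102+4/\kappa)\cdot12\kappa^{3/2}\le60\sqrt\kappa .
\]
For a common output $u$ of type $((i,r),\epsilon)$, the operator $R_u$ annihilates both $\ket u$ and the support of $T$, and hence also $t_i$. Its compression is therefore a nonnegative multiple of $Q_i$. It follows that $\E M$ is within $240\sqrt\kappa<\delta$ of the cone generated by the $Q_i$, contrary to the definition of $\delta$. Hence $\Upsilon(\cN)<a$. \hfill$\Box$

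\section{Discussion}\label{sec:disc}
For channels induced by optimal representations by unit vectors, one use gives $\lfloor\vartheta(G)\rfloor$ messages, and two uses already give $\Upsilon=\vartheta(G)^2$. The Lov\'asz number of any graph can thus be read off without a limit and without a borrowed noiseless channel. The unrounded one-use equality holds if $\vartheta(G)$ is an integer (Theorem \ref{thm:one}), if some optimal weights have $\Tr(S-S^2)\ge2$ (Lemma \ref{lem:V}), or under the hypothesis of Theorem \ref{thm:hom}. By Theorem \ref{thm:gap}, some hypothesis is necessary.

We leave two questions open. First, Theorem \ref{thm:gap} concerns one OOR, whose handle $T/a$ is mixed. It does not decide whether every graph has \emph{some} OOR with $\Upsilon(\cN)=\vartheta(G)$, or whether a rank-one handle forces equality. Second, Lemma \ref{lem:wedge} relies on the purity of the outputs. We do not know whether $\Upsilon(\cN)\ge\lfloor\vartheta(G)\rfloor$ for all mixed-state CQ channels with confusability graph $G$.

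\end{document}
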